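# Correlation Identifiability in Binary ICA: A Two-Point Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the identifiability of latent correlations in independent component analysis (ICA) of binary data. Hyttinen, Barin-Pacela and Hyvärinen showed that the binary distribution determines the correlation matrix of the underlying Gaussian vector. Their proof is a long case analysis, and the standard short alternative differentiates a Gaussian integral with respect to the correlation. We give a proof of a few lines that does neither. For each pair of variables, a model defines a straight line whose slope encodes the correlation. If two models give the same binary distribution, their lines meet on both sides of the binarization threshold, so they are the same line. The proof covers arbitrary means and any numbers of observed variables and sources.

## 1 INTRODUCTION

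Binary data are often modeled as the signs of continuous latent variables. Taking signs erases all scales, so one must ask which parameters can still be recovered. Hyttinen et al. [2022] studied this question for ICA with non-stationary Gaussian sources. Their main identifiability result, Theorem 2 of their paper, says that the latent correlations survive binarization. Their estimation method, BLICA, rests on it.

Several routes lead to this result. The original proof compares regions of the plane through a series of cases. The usual shorter proof invokes the differential identity of Plackett [1954], which then carries the difficulty. One can also use dependence orderings [Yanagimoto and Okamoto, 1969, Joe, 1997]. Each route establishes that raising a correlation strictly raises the probability of some quadrant.

Our aim is a self-contained proof that avoids this comparison. We work directly from the equality of two binary distributions: two equal probabilities force two intersections of a pair of lines, and two points determine a line. No derivative is taken, no integral is evaluated or estimated, and there are no cases. The whole proof is in Appendix A.

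## 2 THE BINARY ICA MODEL

We first recall the model of Hyttinen et al. [2022]. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

The data are divided into segments indexed by $u$. In segment $u$, the $n_z$ sources form a vector $\mathbf z^u\sim\mathcal N(\boldsymbol\mu_{\mathbf z}^u,\boldsymbol\Sigma_{\mathbf z}^u)$ with diagonal covariance. An $n\times n_z$ matrix $\mathbf A$ of full column rank, shared by all segments, produces the mixtures $\mathbf y^u=\mathbf A\mathbf z^u$. Given $\mathbf y^u$, the coordinates of the observation $\mathbf x^u\in\{0,1\}^n$ are independent, with

$$
P(x_i^u=1\mid \mathbf y^u)=\Phi\big(\sqrt{\pi/8}\;y_i^u\big). \tag{1}
$$

Our statements concern one segment at a time, so we fix $u$ and drop it from the notation. When two models are compared, hats mark the second one.

## 3 THE THRESHOLD FORM

The correlations in question are those of the Gaussian vector

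$$
\mathbf q=\mathbf n-\sqrt{\pi/8}\;\mathbf y,
$$

where $\mathbf n\sim\mathcal N(\mathbf 0,\mathbf I)$ is independent of $\mathbf y$. Given $\mathbf y$, the events $\{q_i<0\}$ are independent and have the probabilities in Equation 1. We may therefore take

$$
x_i=1\iff q_i<0. \tag{2}
$$

The mean and covariance of $\mathbf q$ are

$$
\boldsymbol\mu_{\mathbf q}=-\sqrt{\pi/8}\,\mathbf A\boldsymbol\mu_{\mathbf z},
\qquad
\boldsymbol\Sigma_{\mathbf q}=\mathbf I+\tfrac{\pi}{8}\mathbf A\boldsymbol\Sigma_{\mathbf z}\mathbf A^{\intercal}.
$$

Since $\boldsymbol\Sigma_{\mathbf q}$ is positive definite, the correlation of any two distinct coordinates lies in $(-1,1)$.

## 4 ON IDENTIFIABILITY

### 4.1 The Latent Correlations

The following is Theorem 2 of Hyttinen et al. [2022], stated in contrapositive form and proved in Appendix A.

**Theorem 1.** *If two binary ICA models give $\mathbf x$ the same distribution in a segment, then they give $\mathbf q$ the same correlation matrix in that segment.*

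The idea is to view $P(x_j=1\mid q_i=t)$ as a curve in $t$. We do not observe $t$, but $x_i$ tells us its sign. The data thus reveal two weighted averages of the curve, one over $t<0$ and one over $t>0$. Two continuous curves sharing both averages must meet in each half-line. On the probit scale our curves are straight lines, so they coincide.

### 4.2 The Remaining Indeterminacy

Hyttinen et al. [2022] observed that positive rescaling of the coordinates of $\mathbf q$ cannot be detected from $\mathbf x$. Theorem 1 shows that nothing else about the law of $\mathbf q$ is lost. This known consequence [see Cole, 2026, Theorem 1(i)] is derived in Appendix B.

**Corollary 1.** *Two binary ICA models give $\mathbf x$ the same distribution in a segment if and only if $\hat{\boldsymbol\mu}_{\mathbf q}=\mathbf Q\boldsymbol\mu_{\mathbf q}$ and $\hat{\boldsymbol\Sigma}_{\mathbf q}=\mathbf Q\boldsymbol\Sigma_{\mathbf q}\mathbf Q$ for some diagonal matrix $\mathbf Q$ with positive diagonal entries.*

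## 5 RELATED WORK

Hyttinen et al. [2022, Appendix B] reduce to a pair of variables with unit variances and match the means through the marginals. We keep this reduction. They then build both Gaussian pairs from one standard normal vector, and our two lines already appear there as boundaries of regions. Their comparison of these regions splits by the sign of the larger correlation, and again by whether the outcome $00$ or $11$ gains probability. Our argument replaces that entire comparison.

Recovering a Gaussian correlation from a $2\times2$ table is the tetrachoric problem of Pearson [1900]. Uniqueness is usually deduced from the identity $\partial_\rho\Phi_2=\varphi_2$ of Plackett [1954], where $\Phi_2$ and $\varphi_2$ are the standard bivariate normal distribution function and density. Cole [2026] is a recent example. That proof is short if the identity is quoted, but a self-contained version must derive it. A direct derivation starts from the classical conditional formula [Meyer, 2009, Equation 3.8] and runs

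$$
\begin{aligned}
\partial_\rho\Phi_2(a,b;\rho)
&=\partial_\rho\int_{-\infty}^{a}\Phi\Big(\frac{b-\rho t}{\sqrt{1-\rho^2}}\Big)\varphi(t)\,dt\\
&=\int_{-\infty}^{a}\frac{\rho b-t}{(1-\rho^2)^{3/2}}\,\varphi\Big(\frac{b-\rho t}{\sqrt{1-\rho^2}}\Big)\varphi(t)\,dt\\
&=\int_{-\infty}^{a}\partial_t\varphi_2(t,b;\rho)\,dt
=\varphi_2(a,b;\rho).
\end{aligned}
$$

One has to justify differentiation under the integral, compute the derivative, and recognize an antiderivative from the explicit Gaussian density. We need only the conditional formula with which this calculation begins. After that, we use just the continuity and injectivity of $\Phi$ and the continuity and positivity of $\varphi$.

Closest in spirit is the regression dependence ordering of Yanagimoto and Okamoto [1969], treated by Joe [1997, Chapter 2] and used for identification in bivariate probit models by Han and Vytlacil [2017]. There, conditional distribution functions that cross only once lead to ordered joint distribution functions. The same single-crossing fact underlies our proof, and we do not claim it as new. To obtain Theorem 1 in that way, one orders the correlations, finds the direction of the crossing, treats thresholds on either side of it, and checks strictness. Counting zeros removes these steps. Deducing zeros from vanishing integrals is itself a classical device, familiar from Chebyshev systems [Karlin and Studden, 1966]. Our contribution is its use for this theorem, which we have not seen elsewhere.

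## 6 CONCLUSION

We reduced the correlation identifiability of binary ICA to the fact that two points determine a line. Each of the two values of one binary variable supplies one of the points. The proof uses only pairwise marginals, which are also the input of BLICA. Like the original theorem, it concerns the latent correlations, and whether these determine the mixing matrix is a separate question.

## A Proof That the Correlations Are Identifiable (Theorem 1)

**Theorem 1.** *If two binary ICA models give $\mathbf x$ the same distribution in a segment, then they give $\mathbf q$ the same correlation matrix in that segment.*

*Proof.* In each model, rescale the coordinates of $\mathbf q$ to unit variance, which changes neither signs nor correlations. Call the resulting means $m_k$ and $\hat m_k$. Fix $i\ne j$, and let $\rho,\hat\rho\in(-1,1)$ be the correlations of coordinates $i$ and $j$ in the two models. Since $\Phi(-m_i)=P(x_i=1)=\Phi(-\hat m_i)$, the variable $q_i$ has the same density $w(t)=\varphi(t-m_i)$ in both.

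Given $q_i=t$, the variable $q_j$ is normal with mean $m_j+\rho(t-m_i)$ and variance $1-\rho^2$. Hence

$$
P(x_j=1\mid q_i=t)=\Phi(\ell(t)),
\qquad
\ell(t)=-\frac{m_j+\rho\,(t-m_i)}{\sqrt{1-\rho^2}},
$$

and the second model gives a line $\hat\ell$ in the same way.

Integrating $\Phi(\ell(t))\,w(t)$ over $t<0$ gives $P(x_i=1,x_j=1)$, and integrating it over $t>0$ gives $P(x_i=0,x_j=1)$. The models agree on both numbers, so

$$
\int_J\big[\Phi(\ell(t))-\Phi(\hat\ell(t))\big]\,w(t)\,dt=0
\qquad\text{for }J=(-\infty,0)\text{ and }J=(0,\infty).
$$

A continuous function with integral zero over an open interval vanishes somewhere in that interval. As $w>0$ and $\Phi$ is injective, the lines $\ell$ and $\hat\ell$ meet at a negative point and at a positive point. They are therefore the same line. Their slopes are $-\tan(\arcsin\rho)$ and $-\tan(\arcsin\hat\rho)$, so $\rho=\hat\rho$. $\square$

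## B Proof of Corollary 1

**Corollary 1.** *Two binary ICA models give $\mathbf x$ the same distribution in a segment if and only if $\hat{\boldsymbol\mu}_{\mathbf q}=\mathbf Q\boldsymbol\mu_{\mathbf q}$ and $\hat{\boldsymbol\Sigma}_{\mathbf q}=\mathbf Q\boldsymbol\Sigma_{\mathbf q}\mathbf Q$ for some diagonal matrix $\mathbf Q$ with positive diagonal entries.*

*Proof.* If such a $\mathbf Q$ exists, then $\hat{\mathbf q}$ has the law of $\mathbf Q\mathbf q$, whose signs are those of $\mathbf q$. The binary distributions agree by Equation 2.

Conversely, suppose they agree, and let $\mathbf S$ and $\hat{\mathbf S}$ be the diagonal matrices of standard deviations of $\mathbf q$ and $\hat{\mathbf q}$. The probabilities $P(x_i=1)$ give $\hat{\mathbf S}^{-1}\hat{\boldsymbol\mu}_{\mathbf q}=\mathbf S^{-1}\boldsymbol\mu_{\mathbf q}$, as in Appendix A. Theorem 1 gives $\hat{\mathbf S}^{-1}\hat{\boldsymbol\Sigma}_{\mathbf q}\hat{\mathbf S}^{-1}=\mathbf S^{-1}\boldsymbol\Sigma_{\mathbf q}\mathbf S^{-1}$. Take $\mathbf Q=\hat{\mathbf S}\mathbf S^{-1}$. $\square$
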